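# Exact Total Variation Regularizers for Euclidean Label Distances: A Proof by Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lellmann, Becker and Schnörr showed that every Euclidean distance between finitely many labels is represented exactly by a linearly weighted total variation. We prove this theorem in full by one orthogonal change of coordinates, using neither the Cauchy–Schwarz inequality nor derivative measures. We also give a short, self-contained proof of an $O(1/N)$ duality gap bound for their solver for bilinear saddle point problems on compact convex sets. It gives their constant 2 when the solver starts at or sufficiently near the prox-center, and the constant 3 for any feasible start.

## 1. Introduction

### 1.1. Overview and Motivation

A labeling of an image domain $\Omega$ with $l$ classes can be written as a map $u$ into the unit vectors $e^1,\dots,e^l$. Allowing values in their convex hull $\Delta_l$ leads to the problem

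$$\inf_{u:\Omega\to\Delta_l}\ \int_\Omega\langle u,s\rangle\,dx+J(u), \tag{1}$$

with local costs $s$ and a convex regularizer $J$. An interface between labels $i$ and $j$ should cost a prescribed amount $d(i,j)$ per unit area.

The main theorem of [4] states that if $d$ is Euclidean, the total variation of $Au$ achieves this for a suitable matrix $A$. It rests on a formula for the total variation of a function with values on a line.

Our proof uses the symmetry of the definition. The total variation does not depend on the orthonormal coordinates chosen in the range, so the line may be taken parallel to the first axis. Only one component then varies, and the vectorial definition becomes the scalar one.

### 1.2. Related Work

The original proof [4, Prop. 2] constructs two substitutions, from matrix-valued to vector-valued test fields and back. It checks that both respect the norm constraint, one of them by Cauchy–Schwarz. Lellmann and Schnörr [5, Prop. 4] treat more general isotropic regularizers through the polar decomposition of the measure $Du$. Vogt and Lellmann [8, Prop. 1] give a Banach space version for jumps across $C^1$ boundaries.

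We keep the test field approach of [4] and its choice of $A$. The orthogonal invariance that we add is standard; see [2] for total variations built on unitarily invariant norms.

For the discretized problem, [4, Prop. 4] obtains an optimality bound by citing Nesterov [6, Thm. 3]. That route, also followed in [1], has three stages. It shows that a smoothed objective has a Lipschitz gradient, analyzes an accelerated method for such objectives, and converts the accumulated linearizations into a dual bound.

The estimate function and the comparison point in our induction are Nesterov's. Tseng [7] streamlined analyses of this kind. Working with upper and lower inequalities in place of differentiability is the viewpoint of [3], and acceleration is treated as a two-player game in [9].

### 1.3. Contribution

- We prove the representation theorem [4, Props. 2 and 3] at full strength from the definitions (section 2). After the rotation, the two substitutions of [4] amount to deleting rows and appending zero rows, so no norm computation remains. The original proof is already short, and the saving is correspondingly modest.

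- We replace the three stages behind the optimality bound by one induction on the regularized saddle function (section 3). The smoothed objective, its differentiability and the descent lemma are not needed.

The second result has a restriction. The algorithm in [4] admits any feasible starting point, whereas the theorem cited there starts at the prox-center. We recover the stated constant at and near that center. For other starting points we prove the bound only up to a factor $3/2$.

### 1.4. Notation

The set $\Omega\subseteq\mathbb R^\nu$ is open and bounded, and $\chi_S$ is the characteristic function of $S$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The rows of a matrix field $v$ are $v^1,\dots,v^k$, and $\operatorname{Div}v:=(\operatorname{div}v^1,\dots,\operatorname{div}v^k)^\top$. The projection onto a closed convex set $K$ is $\Pi_K$. We set $0\cdot\infty:=0$.

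## 2. Regularizers for Euclidean Label Distances

Given $d:\{1,\dots,l\}^2\to\mathbb R$, the requirements of [4] on $J$ are as follows.

**(P1)** $J$ is convex and positively homogeneous.

**(P2)** $J$ vanishes on constant functions.

**(P3)** $J(e^i\chi_S+e^j\chi_{S^c})=d(i,j)\operatorname{Per}(S)$ for all labels $i,j$ and all $S\subseteq\Omega$ of finite perimeter.

### 2.1. The Weighted Total Variation

For $k\geqslant1$ and $u\in L^1(\Omega,\mathbb R^k)$, let

$$\mathcal D_k:=\{v\in C_c^1(\Omega,\mathbb R^{k\times\nu}) : \|v(x)\|_F\leqslant1\ \text{for all }x\},$$

$$\mathrm{TV}(u):=\sup_{v\in\mathcal D_k}\int_\Omega\langle u,\operatorname{Div}v\rangle\,dx\in[0,\infty]. \tag{2}$$

The case $k=1$ is the classical total variation, and $\operatorname{Per}(S):=\mathrm{TV}(\chi_S)$. For $A\in\mathbb R^{k\times l}$, the regularizer of [4] is $\mathrm{TV}_A(u):=\mathrm{TV}(Au)$.

### 2.2. Functions with Values on a Line

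The following is [4, Prop. 2], without the assumptions $b\neq0$ and $\mathrm{TV}(u)<\infty$.

**Proposition 1** *For all $a,b\in\mathbb R^k$ and all scalar $u\in L^1(\Omega)$,*

$$\mathrm{TV}(a+ub)=\|b\|\,\mathrm{TV}(u). \tag{3}$$

**Proof** Given in the Appendix. □

### 2.3. The Representation Theorem

**Proposition 2** *Suppose that $d(i,j)=\|a^i-a^j\|$ for points $a^1,\dots,a^l\in\mathbb R^k$, and let $A$ have these points as its columns. Then $\mathrm{TV}_A$ satisfies (P1)–(P3) on $L^1(\Omega,\mathbb R^l)$.*

**Proof** A supremum of linear functionals satisfies (P1). Property (P2) is (3) with $u=0$. Property (P3) is (3) applied to

$$A(e^i\chi_S+e^j\chi_{S^c})=a^j+\chi_S\,(a^i-a^j).\qquad\square$$

## 3. The Discrete Problem and Its Optimality Bound

After discretization, (1) with $J=\mathrm{TV}_A$ is an instance of

$$\min_{u\in\mathcal C}\max_{v\in\mathcal D}g(u,v),\qquad g(u,v):=\langle u,s\rangle+\langle Lu,v\rangle-\langle b,v\rangle. \tag{4}$$

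We allow any nonempty compact convex sets $\mathcal C\subseteq\mathbb R^n$ and $\mathcal D\subseteq\mathbb R^m$, any $s\in\mathbb R^n$ and $b\in\mathbb R^m$, and any nonzero $L\in\mathbb R^{m\times n}$. Put

$$f(u):=\max_{v\in\mathcal D}g(u,v),\qquad f_d(v):=\min_{u\in\mathcal C}g(u,v).$$

### 3.1. Nesterov's Scheme

Let $\mathcal C$ and $\mathcal D$ lie in closed balls of radii $r_1,r_2>0$ around the *prox-centers* $c_1\in\mathcal C$ and $c_2\in\mathcal D$. Fix an integer $N\geqslant0$ and set

$$\mu:=\frac{2\|L\|r_1}{(N+1)r_2},\qquad M:=\frac{\|L\|^2}{\mu},\qquad w_t:=\frac{t+1}2,\qquad W_t:=\sum_{i=0}^tw_i=\frac{(t+1)(t+2)}4.$$

Since $w_{t+1}/W_{t+1}=2/(t+3)$, the following is Algorithm 1 of [4], with subscripts counting iterations.

**Algorithm 1.** Choose $x_0\in\mathcal C$. For $t=0,\dots,N$, compute

$$\begin{aligned}
V_t&:=\Pi_{\mathcal D}\big(c_2+(Lx_t-b)/\mu\big),\\
G_t&:=s+L^\top V_t,\\
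u_t&:=\Pi_{\mathcal C}(x_t-G_t/M),\\
z_t&:=\Pi_{\mathcal C}\Big(c_1-\frac1M\sum_{i=0}^tw_iG_i\Big),\\
x_{t+1}&:=(W_tu_t+w_{t+1}z_t)/W_{t+1}.
\end{aligned}$$

Return $u_N$ and $\bar v:=W_N^{-1}\sum_{t=0}^Nw_tV_t$.

### 3.2. Optimality

**Proposition 3** *Let $u^*$ minimize $f$ over $\mathcal C$, and put $\delta:=\|x_0-c_1\|$. Then $u_N\in\mathcal C$, $\bar v\in\mathcal D$, and*

$$f(u_N)-f(u^*)\leqslant f(u_N)-f_d(\bar v)\leqslant r_1r_2\|L\|\left(\frac1{N+1}+\frac{1+\delta^2/r_1^2}{N+2}\right). \tag{5}$$

**Proof** Given in the Appendix. □

Inserting $\delta^2\leqslant r_1^2/(N+1)$, or the always valid $\delta\leqslant r_1$, yields the following.

**Corollary 1** *Let $C\geqslant\|L\|$. If $\delta\leqslant r_1/\sqrt{N+1}$, and in particular if $x_0=c_1$, then*

$$f(u_N)-f_d(\bar v)\leqslant\frac{2r_1r_2C}{N+1}. \tag{6}$$

*For arbitrary $x_0\in\mathcal C$, the same holds with 3 in place of 2.*

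## 4. Conclusion and Future Work

The exact representation of Euclidean label distances follows directly from the orthogonal invariance of the test fields. The analysis of the solver needs only the projection inequality and one induction. We have not determined whether (6) holds with the constant 2 for every feasible starting point.

## 5. Appendix

**Proof of Proposition 1.** Choose an orthogonal matrix $Q$ with $b=\|b\|Qe^1$. The map $v\mapsto Qv$ permutes $\mathcal D_k$, and $\operatorname{Div}(Qv)=Q\operatorname{Div}v$. Hence

$$\mathrm{TV}(a+ub)=\sup_{v\in\mathcal D_k}\int_\Omega\big\langle a+u\|b\|Qe^1,\;Q\operatorname{Div}v\big\rangle\,dx=\sup_{v\in\mathcal D_k}\|b\|\int_\Omega u\operatorname{div}v^1\,dx=\|b\|\,\mathrm{TV}(u).$$

The constant $a$ drops out because derivatives of compactly supported functions integrate to zero. The last step holds because the first rows of the fields in $\mathcal D_k$ are exactly the fields in $\mathcal D_1$ (append zero rows). □

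**Proof of Proposition 3.** Let $q(y)=\frac\rho2\|y-y'\|^2+\text{const}$ with $\rho>0$, and let $p=\Pi_K(y')$ be its minimizer over a closed convex set $K$. Then

$$q(p)+\tfrac\rho2\|y-p\|^2\leqslant q(y)\qquad(y\in K). \tag{7}$$

Indeed, the right side minus the left is $\rho\langle p-y',y-p\rangle$. This is the slope of $q$ at $p$ in the direction $y-p$, which is nonnegative by minimality.

Define

$$\begin{aligned}
h(u,v)&:=g(u,v)-\tfrac\mu2\|v-c_2\|^2,\\
\psi_t(u)&:=\sum_{i=0}^tw_ih(u,V_i)+\tfrac M2\big(\|u-c_1\|^2+\delta^2\big).
\end{aligned}$$

The function $h$ is affine in $u$. Completing squares identifies the three projections in Algorithm 1:

- $V_t$ minimizes $-h(x_t,\cdot)$ over $\mathcal D$;
- $u_t$ minimizes $h(\cdot,V_t)+\frac M2\|\cdot-x_t\|^2$ over $\mathcal C$;
- $z_t$ minimizes $\psi_t$ over $\mathcal C$.

For $v\in\mathcal D$, inequality (7) at $V_t$ and $M=\|L\|^2/\mu$ give

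$$\begin{aligned}
h(u_t,v)-h(u_t,V_t)&=h(x_t,v)-h(x_t,V_t)+\langle L(u_t-x_t),v-V_t\rangle\\
&\leqslant-\tfrac\mu2\|v-V_t\|^2+\|L\|\,\|u_t-x_t\|\,\|v-V_t\|\\
&\leqslant\tfrac M2\|u_t-x_t\|^2.
\end{aligned}$$

By the minimality of $u_t$, it follows that

$$h(u_t,v)\leqslant h(y,V_t)+\tfrac M2\|y-x_t\|^2\qquad(y\in\mathcal C,\ v\in\mathcal D). \tag{8}$$

We show by induction that

$$W_t\,h(u_t,v)\leqslant\psi_t(u)\qquad\text{for all }(u,v)\in\mathcal C\times\mathcal D. \tag{9}$$

For $t=0$, multiply (8) with $y=u$ by $W_0=w_0=\frac12$, and use $\|u-x_0\|^2\leqslant2\|u-c_1\|^2+2\delta^2$.

For $t\geqslant1$, take $y:=(W_{t-1}u_{t-1}+w_tu)/W_t\in\mathcal C$. Then $y-x_t=(w_t/W_t)(u-z_{t-1})$. Since $w_t^2\leqslant W_t$, inequality (8) yields

$$\begin{aligned}
W_th(u_t,v)&\leqslant W_{t-1}h(u_{t-1},V_t)+\tfrac M2\|u-z_{t-1}\|^2+w_th(u,V_t)\\
&\leqslant\psi_{t-1}(z_{t-1})+\tfrac M2\|u-z_{t-1}\|^2+w_th(u,V_t)\\
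&\leqslant\psi_{t-1}(u)+w_th(u,V_t)=\psi_t(u).
\end{aligned}$$

The second line is the induction hypothesis at the pair $(z_{t-1},V_t)$, and the third is (7) at $z_{t-1}$. This proves (9).

The outputs are feasible, since $u_N$ is a projection onto $\mathcal C$ and $\bar v$ is a convex combination of points of $\mathcal D$. On $\mathcal C\times\mathcal D$ we have $g-\frac\mu2r_2^2\leqslant h\leqslant g$, and $g$ is affine in $v$. Thus (9) at $t=N$ implies

$$g(u_N,v)-g(u,\bar v)\leqslant\frac{\mu r_2^2}2+\frac{M(r_1^2+\delta^2)}{2W_N}=r_1r_2\|L\|\left(\frac1{N+1}+\frac{1+\delta^2/r_1^2}{N+2}\right).$$

Maximizing over $(u,v)\in\mathcal C\times\mathcal D$ gives the second inequality in (5). The first follows from $f_d(\bar v)\leqslant g(u^*,\bar v)\leqslant f(u^*)$. □
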